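# Cutting $j$ vertices by linear programming: the ratio depends on the divisors of $j$

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(j,n-j)$ cut separates exactly $j$ vertices from an $n$-vertex graph. Feige, Krauthgamer and Nissim approximate the minimum such cut within $O(1+j/\log n)$ in polynomial time, using dynamic programming. We ask what can be achieved by a linear program whose constraints depend only on $n$ and $j$. The answer involves $p$, the least positive integer that does not divide $j$. For large $n$ and $j\le 2^{\sqrt{\log n}}$, the best ratio attainable with $n^t$ inequalities is infinite when $1\le t\le cj/p$, and is $\Theta(1+j/t)$ when $t\ge c'j/p$. Here $c,c'$ are absolute constants. In this range of $j$, a finite ratio requires size $n^{\Omega(j)}$ if $j$ is odd, whereas size $n^{O(j/\log j)}$ gives ratio $O(\log j)$ if $j=\mathrm{lcm}(1,\dots,k)$.

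## 1 Introduction

Let $w$ assign nonnegative weights to the edges of $K_n$, and let $\partial S$ be the set of edges leaving $S$. For $j\le n/2$, let $b_j(w)$ be the minimum of $w(\partial S)$ over sets of exactly $j$ vertices.

A *relaxation* is a polyhedron $P\subseteq\mathbb R^{\binom n2}$ that contains the incidence vector of $\partial S$ whenever $|S|=j$. It has *size* $r$ if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations, with arbitrary real coefficients. The graph enters only through the objective, $\mathrm{LP}(w)=\inf_{y\in P}\langle w,y\rangle$. The relaxation has *ratio* $\rho$ if $b_j(w)\le\rho\cdot\mathrm{LP}(w)$ for all $w\ge0$.

The algorithms of [9] enforce the constraint $|S|=j$ by a subset-sum computation on clusters of vertices. We ask how large a relaxation must be in order to do this work itself.

### 1.1 Why should divisibility matter?

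Suppose that the graph is a disjoint union of many components of size $a$. If $a$ divides $j$, then $b_j=0$ and there is nothing to certify. Otherwise $b_j>0$, and a relaxation with a finite ratio has to detect this. A set of $j$ vertices has room for about $j/a$ components. If locating each of them costs a factor $n$, the size needed is $n^{j/a}$. This is largest when $a$ is the least non-divisor of $j$.

We show that this estimate is correct up to a constant in the exponent. We also determine the ratio beyond this threshold.

### 1.2 Previous work

Feige, Krauthgamer and Nissim [9] approximate $b_j$ within $O(1+j/\log n)$. Räcke [19] obtains $O(\log n)$ for every $j$. Neither algorithm is a relaxation in our sense, since both run a dynamic program on a structure computed from the graph.

Lower bounds for relaxations come from nonnegative factorizations [25, 3]. Braun, Pokutta and Roy [5] exclude constant ratios for balanced separators with general demands. The matrix relevant here has entries $|\partial U\cap M|-\varepsilon$, where $U$ is an odd set and $M$ is a perfect matching. Its nonnegative rank is exponential for $\varepsilon=1$, by Rothvoss [21], and for a constant $\varepsilon<1$, by Braun and Pokutta [4]. Sinha [24] obtains the tight exponent for small sets $U$, with $\varepsilon$ a constant close to 1. An exponential bound on the semidefinite rank for every fixed $\varepsilon\in(0,1)$ appears in [16].

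To exclude every finite ratio, one needs a bound that does not depend on $\varepsilon$. Such bounds were asked for by de Oliveira Oliveira and Pudlák [8] and by Hrubeš [12]. Part [17] reaches polynomially small shifts for matrices from proof complexity. Sheshadri [23] treats circuits of linear programs when the bit length of the data is charged. We need a bound that is independent of $\varepsilon$ and also has Sinha's exponent, and we prove one below.

For upper bounds, Kaibel, Pashkovich and Theis [13] used color coding [1] to construct small formulations for matchings and cycles of logarithmic size.

### 1.3 Our results

Throughout, $p$ is the least positive integer that does not divide $j$.

**Theorem 1.** *For all integers $1\le t\le j\le n/2$ there is a relaxation of size $n^{O(t+j/p)}j^{O(j)}$ and ratio $5j/t$.*

**Theorem 2.** *There are constants $c,\delta>0$ such that the following holds for large $n$, $j\le n^\delta$ and $t\ge1$. For every relaxation of size at most $n^t$:*

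1. *Its ratio is at least $cj/t$.*
2. *If $t\le cj/p$, it has no finite ratio. In fact, some unweighted graph has $b_j\ge1$ and $\mathrm{LP}\le0$.*

Since $j$ is a multiple of $\mathrm{lcm}(1,\dots,p-1)\ge2^{p-2}$, we have $p\le\log j+2$. Hence $j^j\le n^{3j/p}$ when $j\le2^{\sqrt{\log n}}$, and the two theorems match.

**Corollary 3.** *There are constants $c,c'>0$ such that for large $n$ and $j\le2^{\sqrt{\log n}}$, the best ratio of a relaxation of size at most $n^t$ is infinite for $1\le t\le cj/p$, and is $\Theta(1+j/t)$ for $t\ge c'j/p$.*

Thus, as the exponent grows by a constant factor, the ratio drops from infinity to $\Theta(p)$. The threshold can change by a factor $\log j$ between consecutive values of $j$: for $j=\mathrm{lcm}(1,\dots,k)$ we have $p=\Theta(\log j)$, while for $j+1$ we have $p=2$. For $j=\Theta(\log n)$, where [9] gives a constant ratio in polynomial time, every finite ratio requires size $n^{\Omega(\log n/\log\log n)}$.

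Theorem 2 rests on the following bound.

**Theorem 4.** *There are constants $c_0,s_0>0$ with the following property. Let $n$ be even, and let $s$ be odd with $s_0\le s\le n^{1/200}$. Suppose that*
$$|\partial U\cap M|=\sum_{i=0}^r\alpha_i(U)\,\beta_i(M)\tag{1}$$
*for all $s$-sets $U$ and perfect matchings $M$ of $K_n$, where $\alpha_i,\beta_i\ge0$, $\alpha_0\equiv1$, and $\beta_0>0$ everywhere. Then $r\ge n^{c_0s}$.*

We do not treat semidefinite programs. For $j>2^{\sqrt{\log n}}$ our bounds need not match.

### 1.4 Techniques

The relaxation of Theorem 1 knows the hash values of the vertices of $S$, and conditions on the identities of a few of them. One known vertex then reveals its entire component of heavy edges inside $S$. There are at most $j/p$ components of size at least $p$. Smaller components with a cheap boundary are rare in the whole graph, because their sizes divide $j$. Smaller components with an expensive boundary pay for themselves.

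In Theorem 4 the term $\beta_0$ may be arbitrarily small, so no additive error can be tolerated. We first reweight the matchings and restrict to a small random *core*. There each $\beta_i$ is, exactly, a sum of terms that fix a few edges and are otherwise nearly constant. This step follows the random restriction method of [7, 14], and the reweighting plays a role like that of Forster's scaling [10].

We then build a matrix from these terms. A rank argument in the style of Razborov [20] and of Pitassi and Robere [18] shows that it has low rank. A trace estimate, based on the parity pseudo-distribution of Grigoriev [11], shows that it has high rank.

### 1.5 Conventions and notation

Logarithms are in base 2. For a matching $F$, $V(F)$ is the set of its endpoints, and $1_F$ is the indicator that a perfect matching contains $F$. Polynomials in the variables $x_v$ are multilinear, that is, $x_v^2=x_v$. A *literal* is $x_v$ or $1-x_v$.

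### 1.6 Roadmap

Section 2 proves Theorem 1. Section 3 derives Theorem 2 from Theorem 4. Sections 4 and 5 prove Theorem 4.

## 2 A relaxation with ratio $5j/t$

Let $k=32j^4$ and $L=t+\lfloor j/p\rfloor+3$. Let $\mathcal H$ be a family of $O(n^2)$ functions $[n]\to[k]$ under which any two vertices collide with probability at most $1/k$ [6]. The sets $h^{-1}(a)$ are the *buckets* of $h$. A *pattern* is a vector $\pi$ of $k$ nonnegative integers with sum $j$.

A linear functional $\tilde E$ on polynomials of degree at most $L$ is *admissible of level $L$ for $(h,\pi)$* if:

- it is nonnegative on every product of at most $L$ literals;
- it vanishes on $\big(\sum_{h(v)=a}x_v-\pi_a\big)\psi$ for every $a$ and every $\psi$ of degree less than $L$.

These are the Sherali–Adams conditions [22] for the bucket equations.

**The relaxation.** The unknowns are a functional $\tilde E_0$ and an admissible functional $\tilde E_{h,\pi}$ of level $L$ for each $h\in\mathcal H$ and each pattern $\pi$. We require $\tilde E_0[1]=1$, and $\sum_\pi\tilde E_{h,\pi}=\tilde E_0$ for every $h$. The edge variables are $y_{uv}=\tilde E_0[(x_u-x_v)^2]\ge0$.

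Evaluation at a $j$-set gives a feasible point: for each $h$, put all the mass on the pattern of that set. The size is $O(n^2)k^j(2n+1)^L$, as claimed.

Fix $w$ with $b=b_j(w)>0$, and put
$$\lambda=b/j,\qquad \mu=\lambda/(7j^2),\qquad \tau=t\lambda/5,\qquad f=\sum_{uv}w_{uv}(x_u-x_v)^2 .$$
Call an edge *heavy* if its weight is at least $\mu$. Call a set $Q$ *cheap* if $|Q|<p$ and $w(\partial Q)<\lambda|Q|$. We assume that a feasible point has $\tilde E_0f\le\tau$, and derive a contradiction.

**Proposition 5.** *Some set $T$ of at most $j^2$ vertices meets every cheap set.*

**Proof:** For each $a<p$, take a maximal family of disjoint cheap sets of size $a$. Since $a$ divides $j$, the family has fewer than $j/a$ members. Otherwise $j/a$ of them would form a $j$-set with boundary less than $\lambda j=b$. Let $T$ be the union of all these families. Then $|T|\le(p-1)j\le j^2$. □

**Hashing stage.** Write $u\sim v$ if $u\ne v$ and $h(u)=h(v)$. Define
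$$g_h=\sum_{v\in T}\sum_{u\sim v}x_u\;+\sum_{(v,v')\text{ heavy}}\ \sum_{u\sim v'}x_v(1-x_{v'})x_u\;+\sum_{u\sim v}x_ux_v ,$$
where pairs are ordered. The bucket equations imply $\sum_ux_u=j$. Therefore the average of $\tilde E_0g_h$ over $h$ is at most
$$\frac jk\Big(|T|+\frac\tau\mu+j\Big)\le\frac18 .$$
An admissible functional with $\tilde E[1]=0$ is identically zero. So for some $(h,\pi)$, the normalization $\tilde E$ of $\tilde E_{h,\pi}$ satisfies
$$\tilde E[f+8\tau g_h]\le2\tau .\tag{2}$$
In particular $\tilde Eg_h\le1/4$. The last sum in $g_h$ has value $\sum_a\pi_a(\pi_a-1)$, so $\pi$ is a 0/1 vector. Call the $j$ buckets with $\pi_a=1$, and their vertices, *visible*. Invisible vertices have $\tilde Ex_v=0$.

**Exploring stage.** We maintain a normalized admissible functional $\tilde E$ satisfying (2), and a set $N$ of vertices with $\tilde Ex_v=1$. Initially $N=\emptyset$. Consider the graph of heavy edges on the visible vertices, and let $W$ be the union of its components that meet $T\cup N$.

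**Proposition 6.** *If the level is at least 3, every $v\in W$ has $\tilde Ex_v\ge3/4$.*

**Proof:** Take a simple heavy path $v_0,\dots,v_a=v$ of visible vertices with $v_0\in T\cup N$. Then
$$\tilde E[1-x_v]\le\tilde E[1-x_{v_0}]+\sum_{i=1}^a\tilde E[x_{v_{i-1}}(1-x_{v_i})].$$
The first term is 0 if $v_0\in N$, and is $\sum_{u\sim v_0}\tilde Ex_u$ otherwise. By the equation for the bucket of $v_i$, the $i$th summand equals $\sum_{u\sim v_i}\tilde E[x_{v_{i-1}}(1-x_{v_i})x_u]$. These are distinct terms of $g_h$, so the total is at most $1/4$. □

Hence $W$ has at most one vertex in each visible bucket. If $|W|<j$, choose a visible bucket that $W$ misses. Its variables sum to 1, so on polynomials of lower degree $\tilde E$ is an average of the conditioned functionals $\psi\mapsto\tilde E[x_u\psi]/\tilde Ex_u$, with $u$ in this bucket and $\tilde Ex_u>0$. They are admissible of one level less, they keep the vertices of $N$ at value 1, and one of them satisfies (2). Pass to that functional and add $u$ to $N$.

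This adds to $W$ a new component $Q$, which is disjoint from $T$. By Proposition 5, either $|Q|\ge p$ or $w(\partial Q)\ge\lambda$. Stop when $|W|=j$, or after $t+\lfloor j/p\rfloor$ steps. The level is then still at least 3.

We now complete the proof of Theorem 1. If $|W|=j$, then $w(\partial W)\ge b\ge t\lambda$. Otherwise at least $t$ of the added components have boundary at least $\lambda$. Edges between different components of $W$ are not heavy. So in both cases
$$w(\partial W)\ge t\lambda-\mu j^2 .$$
Heavy edges that leave $W$ end at invisible vertices, and $\sum_u\tilde Ex_u=j$. Thus
$$\tilde Ef\ge\sum_{v\in W,\ u\notin W}w_{uv}(\tilde Ex_v-\tilde Ex_u)\ge\tfrac34w(\partial W)-\mu j^2\ge\tfrac12t\lambda>2\tau .$$
This contradicts (2). Hence $\mathrm{LP}(w)\ge\tau=bt/(5j)$. □

## 3 From odd sets to $(j,n-j)$ cuts

**Lemma 7.** *Let $n'$ and $s$ satisfy the hypotheses of Theorem 4. Suppose that each $s$-subset $U$ of $[n']$ is assigned a $j$-set $S_U$, and each perfect matching $M$ of $[n']$ is assigned weights $w_M$, so that*
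$$w_M(\partial S_U)=a+a'|\partial U\cap M|$$
*for fixed $a$ and $a'>0$. Then every relaxation of size less than $(n')^{c_0s}$ has $\mathrm{LP}(w_M)\le a$ for some $M$.*

**Proof:** Suppose that $\mathrm{LP}(w_M)>a$ for all $M$. Lift the incidence vector of each $\partial S_U$ to the defining polyhedron, and let $\alpha_i(U)\ge0$ be its slack in the $i$th inequality. By linear programming duality,
$$w_M(\partial S_U)=\mathrm{LP}(w_M)+\sum_{i=1}^r\alpha_i(U)\lambda_i(M),\qquad\lambda_i(M)\ge0 .$$
Subtracting $a$ and dividing by $a'$ gives (1), which contradicts Theorem 4. □

**Proof of Theorem 2:** Take $\delta=1/400$. For $a\in\{1,p\}$ and odd $s<j/a$, divide the vertices into $n'$ *blobs* of size $a$, a set $X$ of size $j-as$, and a set $Z$ of more than $j$ vertices. For large $n$ we can take $n'$ even and at least $\sqrt n$, so that $s\le(n')^{1/200}$.

The graph $G_M$ has a spanning path in each blob, in $X$ and in $Z$, and one edge between every two blobs matched by $M$. Let $S_U$ consist of $X$ and the blobs in $U$. It has $j$ vertices, and it cuts $|\partial U\cap M|$ edges of $G_M$. Since $s$ is odd, no union of components of $G_M$ that includes $X$ has exactly $j$ vertices.

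For part 2, take $a=p$, unit weights, and the largest odd $s<j/p$. A union of $j$ vertices' worth of components would have to avoid both $X$ and $Z$, so its size would be a multiple of $p$. Hence $b_j\ge1$. If $1\le t\le cj/p$ and $c$ is small, then $s\ge s_0$ and $(n')^{c_0s}>n^t$. Lemma 7 gives a matching $M$ with $\mathrm{LP}\le0$.

For part 1, let $s$ be the least odd integer that is at least $\max(s_0,3t/c_0)$. If $s\ge j$, the claim is trivial for small $c$. Otherwise take $a=1$. Give the edges of $G_M$ weight $j$, and join each blob to $Z$ by an edge of weight 1. A $j$-set either cuts an edge of weight $j$ or consists of $j$ blobs, so $b_j\ge j$. On the other hand,
$$w_M(\partial S_U)=s+j\,|\partial U\cap M| .$$
Lemma 7 gives a matching $M$ with $\mathrm{LP}\le s=O(t)$. □

**Remark:** For bisection, take $a=1$, even $n'\approx n/3$, odd $s\approx(n')^{1/200}$ and $|X|=n/2-s$, and let $Z$ be the remaining vertices. A bisection of $G_M$ that cuts no edge must separate $X$ from $Z$, which parity forbids. So a relaxation for bisection with a finite ratio has size $2^{n^{\Omega(1)}}$.

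## 4 Restricting to a core

We begin the proof of Theorem 4. Let $m$ be the largest odd integer with $3m\le s$. Choose a prime $q$ between $n^{1/200}$ and $2n^{1/200}$, so that $m\le q$, and put
$$K=q^3,\qquad d=\lfloor m/400\rfloor,\qquad l=\lfloor d/100\rfloor .$$
By keeping two fixed edges in $M$, and putting $(s-3m)/2$ of them inside $U$ and the rest outside, we may assume that $s=3m$. This costs four vertices. A large $s_0$ makes $m$ and $q$ large. In particular we may assume
$$l\ge1,\qquad K^{53}\le n\le K^{67},\qquad 8^m\le q^{d/100},\qquad 16\cdot3^{d/2}\le q^{d/100}.$$

The *core* is an abstract ordered set $C$ of $m(2q+1)+3\le K$ vertices. A function $\varphi$ on the perfect matchings of $C$ is *flat* if it can be written as
$$\varphi=1+\sum_{F\ne\emptyset}c_F1_F\qquad\text{with}\qquad\sum_{F\neq\emptyset}|c_F|K^{|F|}\le\tfrac12 .$$
A *core identity* with $R$ terms is an identity
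$$|\partial U\cap\xi|\cdot G(\xi)=\sum_{i=1}^Ra_i(U)\,1_{F_i}(\xi)\,\varphi_i(\xi)\tag{3}$$
for all $3m$-sets $U\subseteq C$ and all perfect matchings $\xi$ of $C$. Here $G$ is arbitrary, $a_i\ge0$, $|F_i|\le l$, and each $\varphi_i$ is flat. We also require that $F_1=\emptyset$ and that $a_1>0$ everywhere.

**Lemma 8.** *If (1) holds with $r+1\le K^{l/2}/10$, there is a core identity with $R\le q^{9l}$.*

**Lemma 9.** *Every core identity has $R+1\ge q^{0.4d}$.*

Since $9l\le0.09d$, the two lemmas give $r+1>K^{l/2}/10=n^{\Omega(s)}$, which is Theorem 4. We prove Lemma 8 here and Lemma 9 in Section 5.

**Encoding stage.** Let $N=K^{24}$. Give every pair of core vertices $N$ *positions* of its own, and let $I$ be the set of all positions, so that $|I|\le K^{26}$. A *list* $\omega$ assigns an element of $[n]^2$ to each position. It is *valid* if its $2|I|$ entries are distinct. A uniform list is valid with probability at least $1/2$.

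Extend each valid list to a perfect matching $M(\omega)$, and regard $\beta_i$ as a function of $\omega$ that is zero on invalid lists. A *restriction* fixes the values in at most $|C|/2$ positions. There are at most $n^{2K}$ restrictions.

**Weighting stage.** The next proposition removes all dependence on the magnitudes of the $\beta_i$.

**Proposition 12.** *For nonnegative functions $\psi_1,\dots,\psi_\nu$ on a finite set $X$, there is a nonzero $\theta\ge0$ on $X$ such that $\theta(x)\psi_a(x)\le\nu\cdot\operatorname{avg}_X(\theta\psi_a)$ for all $a$ and $x$.*

**Proof:** Otherwise every probability vector $\theta$ violates one of these linear inequalities. By the minimax theorem there are $\lambda_{a,x}\ge0$ such that, with $\Lambda_a=\sum_x\lambda_{a,x}$,
$$\sum_a\psi_a(x)\big(\lambda_{a,x}-\nu\Lambda_a/|X|\big)>0\qquad\text{for every }x .$$
For each $a$, the expression in parentheses is positive at fewer than $|X|/\nu$ points. So at some $x$ it is positive for no $a$, a contradiction. □

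Apply this on the valid lists, to the functions $\beta_i1_\rho$ for all $i$ and all restrictions $\rho$. There are $\nu\le n^{3K}$ of them. Put $B_i=\theta\beta_i$, with $\theta=0$ on invalid lists. On the lists that agree with $\rho$ we have
$$B_i\le2\nu\,\mathbb E[B_i\mid\rho]\le2^{K^2}\,\mathbb E[B_i\mid\rho].\tag{4}$$
Also $\mathbb EB_0>0$.

For a function $B$ on a product space and a set $T$ of coordinates, write
$$B^{=T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[B\mid\omega_{T'}].$$

**Proposition 13.** *If $0\le B\le2^{P}\,\mathbb EB$ and $P\ge2$, then for every $k$,*
$$\Big(\sum_{|T|=k}\big(\mathbb E|B^{=T}|\big)^2\Big)^{1/2}\le2\,(4P)^{k/2}\,\mathbb EB .$$

**Proof:** Take independent points $\omega,\omega'$. For a sign vector $x$, let $f(x)$ be the value of $B$ at the point that follows $\omega$ where $x=1$ and $\omega'$ elsewhere. Then $B^{=T}=2^{k}\,\mathbb E[\hat f(T)\mid\omega_T]$, so $\mathbb E|B^{=T}|\le2^k\,\mathbb E|\hat f(T)|$.

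Put $P'=P/(P-1)$. Hypercontractivity on the cube [15, Chapter 9] gives $\big(\sum_{|T|=k}\hat f(T)^2\big)^{1/2}\le(P-1)^{k/2}\|f\|_{P'}$. Now use the triangle inequality in $\ell_2$, together with $\mathbb E\|f\|_{P'}\le\|B\|_{P'}\le2\,\mathbb EB$. □

**Branching stage.** Choose a uniformly random function $\iota:C\to[n]$. Independently, choose one of the $N$ positions of each pair at random. A matching $F$ on $C$ now defines a restriction $\rho_F$: for each $uv\in F$ with $u<v$, the chosen position of $uv$ holds $(\iota(u),\iota(v))$. For a matching $F'$ on $C\setminus V(F)$, put
$$G_i(F)=\mathbb E[B_i\mid\rho_F],\qquad\Delta_i(F,F')=\sum_{F''\subseteq F'}(-1)^{|F'\setminus F''|}G_i(F\cup F'').$$
Call a nonempty $F'$ a *witness* at $F$ if $|\Delta_i(F,F')|>K^{-4|F'|}G_i(F)$.

For a perfect matching $\xi\supseteq F$, Möbius inversion gives $G_i(\xi)=\sum_{F'\subseteq\xi\setminus F}\Delta_i(F,F')$. There are at most $K^{2k}$ matchings of size $k$. So if $F$ has no witness, then on all such $\xi$ the function $G_i$ equals $G_i(F)$ times a flat function.

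For each $i$ we grow a tree, starting from $F=\emptyset$. A node with no witness is a leaf. At any other node $F$, pick a witness $F'$. The children of $F$ are the matchings obtained by choosing partners, in all possible ways, for the vertices of $V(F')$. If $|F'|=k$, there are at most $K^{2k}$ children, and each has at most $2k$ new edges. Every perfect matching of $C$ contains exactly one leaf.

**Proposition 14.** *With positive probability, $\iota$ is injective, all nodes of all trees have at most $l$ edges, and the root of tree $0$ is a leaf.*

**Proof:** Fix $i$, $F$ and $F'$ with $|F'|=k$. Condition on $\iota$ restricted to $V(F)$ and on the positions chosen for the pairs inside $V(F)$. The positions chosen for $F'$ are still uniform among $N^k$ possibilities, and their values are uniform and independent. By (4), Proposition 13 and Cauchy–Schwarz,
$$\mathbb E|\Delta_i(F,F')|\le2\,(4K^2/N)^{k/2}\,G_i(F).$$
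Hence $F'$ is a witness with conditional probability at most $K^{-6k}$.

Now fix a potential path from the root, together with its potential witnesses. The event that an earlier one is a witness is determined by the data inside the current node. So the probability bounds multiply. A step with a witness of size $k$ can be specified in at most $K^{4k}$ ways.

To reach more than $l$ edges, the witness sizes must add up to some $\sigma>l/2$, and $\sigma$ has at most $2^\sigma$ compositions. For a given tree, this has probability at most
$$\sum_{\sigma>l/2}2^\sigma K^{-2\sigma}\le2K^{-l/2}.$$
Over all $r+1$ trees the probability is at most $1/5$. The root of tree 0 has a witness with probability at most $\sum_{k\ge1}K^{-4k}\le1/5$. Finally, $\iota$ fails to be injective with probability at most $K^2/n\le1/5$. □

Fix such an outcome. If a valid list agrees with $\rho_\xi$, then $M(\omega)\supseteq\iota(\xi)$, and therefore $|\partial\iota(U)\cap M(\omega)|=|\partial U\cap\xi|$ for all $U\subseteq C$. Multiply (1) by $\theta$ and take the expectation given $\rho_\xi$. This yields
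$$|\partial U\cap\xi|\cdot\mathbb E[\theta\mid\rho_\xi]=\sum_{i=0}^r\alpha_i(\iota(U))\,G_i(\xi).$$
Splitting each $G_i$ over the leaves of its tree gives (3). Tree 0 supplies the first term, and $R\le(r+1)K^{2l}\le q^{9l}$. This proves Lemma 8.

## 5 A core identity has many terms

### 5.1 A signed distribution

Let $H$ be a cubic graph on $\{0,1,\dots,m\}$ in which every set $X$ of at most half the vertices has at least $|X|/10$ outgoing edges [2]. Name the vertices so that $H-0$ is connected.

A vertex $v\ne0$ has four *states*, each of which puts bits of odd total weight on its three edges. State 0 puts 1 on all of them. State $i\in\{1,2,3\}$ puts 1 only on the $i$th. Vertex 0 always puts 0 on its edges. An edge is *consistent* if its two ends give it the same bit.

**Proposition 15.** *There is a function $D:\{0,1,2,3\}^m\to\mathbb R$ with $\|D\|_1\le8^m$ such that for each $S\subseteq[m]$ with $|S|\le d$:*

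1. *The marginal $D_S$ is a probability distribution whose nonzero values are at least $4^{-|S|}$.*
2. *On the support of $D_S$, every edge with both ends in $S\cup\{0\}$ is consistent.*

**Proof:** Let $E$ be the edge set of $H$. For $J\subseteq E$, let $\chi_J(z)$ be $-1$ raised to the number of inconsistent edges in $J$. Put
$$D=4^{-m}\sum_{|J|<|E|/2}\chi_J .$$
Then $\|D\|_1\le2^{|E|}\le8^m$. Summing over the state of $v$ cancels $\chi_J$ unless $J$ has 0 or 3 edges at $v$, in which case $\chi_J$ does not depend on that state. Hence $D_S=4^{-|S|}\sum_{J\in\mathcal J}\chi_J$, where $\mathcal J$ consists of the sets $J$ with $|J|<|E|/2$ that have 0 or 3 edges at each vertex outside $S\cup\{0\}$.

For $J\in\mathcal J$, let $X$ be the set of vertices outside $S\cup\{0\}$ that have 3 edges in $J$. Edges leaving $X$ end in $S\cup\{0\}$, so $X$ or its complement has at most $30(d+1)$ vertices. Accordingly, $J$ or $E\setminus J$ has at most $93(d+1)<|E|/4$ edges. The second case is impossible, so $|J|<|E|/4$.

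It follows that $\mathcal J$ is closed under symmetric difference, and so is a group. The sum $\sum_{J\in\mathcal J}\chi_J(z)$ is therefore $|\mathcal J|$ if all its terms are 1, and is 0 otherwise. The group contains $\{e\}$ for each edge $e$ inside $S\cup\{0\}$, which gives part 2. For $S=\emptyset$ it is trivial, because $H-0$ is connected. So the total mass is 1, and part 1 follows. □

### 5.2 Blocks

Divide $C$ into $m$ *blocks* of size $2q+1$ and three additional vertices. Block $v$ consists of three *ports*, one for each edge of $H$ at $v$, and $q-1$ *spare pairs* $(y_k,y_k')$ for $1\le k\le q-1$. The additional vertices are the ports of vertex 0.

Let $\xi_0$ match the spare pairs, and match the two ports of each edge of $H$. Let $U_0$ consist of the $3m$ ports in the blocks.

Let $\Gamma$ be the symmetric group of one block, so that $\Gamma^m$ acts on $C$. For $i\in\{1,2,3\}$, regard the two ports other than the $i$th as a pair $(y_0,y_0')$. Let $\Gamma_i\le\Gamma$ be the group of order $q$ that fixes the $i$th port and shifts the $q$ pairs cyclically. Say that the identity has state 0, and that the other elements of $\Gamma_i$ have state $i$.

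If $h\in\Gamma^m$ has states $z$, then $h^{-1}U_0$ consists of the ports to which $z$ gives the bit 1, together with some spare pairs. Hence:

$(\ast)$ The edges of $\xi_0$ cut by $h^{-1}U_0$ correspond exactly to the edges of $H$ that are inconsistent under $z$.

Let $\mathcal K\subseteq\mathbb R^\Gamma$ be spanned by the indicators of the cosets $\gamma\Gamma_i$, for $\gamma\in\Gamma$ and $i=1,2,3$. Then $\dim\mathcal K\le3|\Gamma|/q$. Let $\Pi_1$ be the orthogonal projection onto $\mathcal K^\perp$.

**Proposition 16.** *All diagonal entries of $\Pi_1$ equal some $\kappa\ge1/2$. For $h\in\Gamma_i\setminus\{1\}$, we have $\Pi_1(\gamma,\gamma h)=-\kappa/(q-1)$.*

**Proof:** The space $\mathcal K$ is invariant under left multiplication, so $\Pi_1(\gamma,\gamma h)$ depends only on $h$. Taking the trace gives $\kappa\ge1-3/q$.

Consider the permutation that fixes the ports and multiplies the indices of the spare pairs by a nonzero residue modulo $q$. Conjugation by it preserves all three groups $\Gamma_i$, and hence preserves $\mathcal K$. Since $q$ is prime, these conjugations act transitively on $\Gamma_i\setminus\{1\}$. So the entries in question are equal for each $i$. Finally, the entries $\Pi_1(\gamma,\gamma h)$ sum to zero over $h\in\Gamma_i$. □

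Let $e_\gamma$ be the standard basis of $\mathbb R^\Gamma$. Define
$$u_{\gamma,0}=e_\gamma,\qquad u_{\gamma,i}=-\sum_{h\in\Gamma_i\setminus\{1\}}e_{\gamma h}.$$
In every state $z$ we have $u_{\gamma,z}-e_\gamma\in\mathcal K$. For $g\in\Gamma^m$ and a function $\psi$ on $\Gamma^m$, put
$$A_g=\sum_zD(z)\bigotimes_{v=1}^m u_{g_v,z_v},\qquad\tilde E_g\psi=\sum_zD(z)\operatorname*{avg}_{h\text{ with states }z}\psi(gh).$$
Let $\Pi=\Pi_1^{\otimes m}$, and let juxtaposition of functions denote the pointwise product. Proposition 16, applied in each block, gives
$$\big(\Pi(A_g\psi)\big)(g)=\kappa^m\,\tilde E_g\psi .\tag{5}$$

Let $\mathcal W$ be the sum, over all $T\subseteq[m]$ with $|T|>d/2$, of the tensor product that has $\mathcal K$ in the coordinates of $T$ and $\mathbb R^\Gamma$ elsewhere. Then
$$\dim\mathcal W\le2^m(3/q)^{d/2}|\Gamma|^m .$$

**Proposition 17.** *Let $\psi:\Gamma^m\to\{0,1\}$ depend only on the coordinates in $S$.*

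1. *$\|\Pi(A_g\psi)\|_2\le\|D_S\|_1\,q^{|S|/2}$.*
2. *If $|S|\le d$, then $\tilde E_g\psi$ is the probability of $\psi=1$ under a distribution determined by $g$ and $S$. It is either 0 or at least $(4q)^{-|S|}$.*
3. *If $|S|\le d/2$ and $\tilde E_g\psi=0$, then $A_g\psi\in\mathcal W$.*

**Proof:** Write $u_S(z_S)=\bigotimes_{v\in S}u_{g_v,z_v}$. For $v\notin S$ we have $\Pi_1u_{g_v,z_v}=\Pi_1e_{g_v}$. Hence
$$\Pi(A_g\psi)=\sum_{z_S}D_S(z_S)\,\Pi\Big(\big(u_S(z_S)\psi\big)\otimes\bigotimes_{v\notin S}e_{g_v}\Big).$$
Since $\|u_S(z_S)\|_2\le q^{|S|/2}$, this gives part 1. Part 2 follows from Proposition 15.

In part 3, the hypothesis says that $u_S(z_S)\psi=0$ on the support of $D_S$. For each $v\notin S$, write $u_{g_v,z_v}$ as $e_{g_v}$ plus an element of $\mathcal K$, and expand $A_g\psi$. Consider the term that takes the element of $\mathcal K$ exactly on a set $T\subseteq[m]\setminus S$. It depends on $D$ only through $D_{S\cup T}$.

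If $|T|\le d/2$, then $D_{S\cup T}$ is a probability distribution with marginal $D_S$. Its support projects into the support of $D_S$, so the term vanishes. All the remaining terms lie in $\mathcal W$. □

### 5.3 Proof of Lemma 9

Regard a function of $\xi$ as a function on $\Gamma^m$, by evaluating it at $\xi=g'(\xi_0)$ for $g'\in\Gamma^m$. Then $1_F$ depends only on the at most $2|F|$ blocks that $F$ touches.

Fix $g$, and use (3) with $U=gU_0$. Call a term $i$ *live* if $\tilde E_g1_{F_i}>0$. The first term is live, so $\sigma_g=\sum_{i\text{ live}}a_i(gU_0)$ is positive. Define
$$Y_g=\frac1{\sigma_g}\sum_{i\text{ live}}a_i(gU_0)\;\Pi\big(A_g1_{F_i}\varphi_i\big).$$
Let $Y$ be the square matrix with rows $Y_g$. We bound its rank from both sides.

**The rank is small.** Suppose that $e\in\partial(gU_0)$ and $e\in gh(\xi_0)$. Then $(gh)^{-1}e$ is an edge of $\xi_0$ that is cut by $h^{-1}U_0$, and it touches the same blocks as $e$. By $(\ast)$ and Proposition 15, this event has probability zero. Thus $\tilde E_g1_e=0$ for all $e\in\partial(gU_0)$.

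Multiplying (3) by $A_g$ gives
$$\sum_{i\text{ live}}a_i(gU_0)\,A_g1_{F_i}\varphi_i=G\sum_{e\in\partial(gU_0)}A_g1_e\;-\sum_{i\text{ not live}}a_i(gU_0)\,\varphi_i\,A_g1_{F_i}.$$
By part 3 of Proposition 17, the right side lies in $G\,\mathcal W+\sum_i\varphi_i\mathcal W$. This space does not depend on $g$. Therefore
$$\operatorname{rank}Y\le(R+1)\,2^m(3/q)^{d/2}|\Gamma|^m .\tag{6}$$

**The rank is large.** Take a live term, and write $\varphi_i=1+\sum_Fc_F1_F$.

If $|F|\le d/4$, then $F_i$ and $F$ together touch at most $d$ blocks, so $0\le\tilde E_g[1_{F_i}1_F]\le\tilde E_g1_{F_i}$. The coefficients of these $F$ have total absolute value at most $1/4$. The larger $F$ contribute at most $8^mK^{-d/4}$ in absolute value. This is less than a quarter of $\tilde E_g1_{F_i}$, since $\tilde E_g1_{F_i}\ge(4q)^{-2l}\ge q^{-3l}$. Hence $\tilde E_g[1_{F_i}\varphi_i]\ge q^{-3l}/2$. Averaging over the live terms and using (5),
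$$Y_g(g)\ge2^{-m-1}q^{-3l}.$$

Next apply part 1 of Proposition 17 to $1_{F_i}1_F$. The factor $\|D_S\|_1$ is 1 if $|F|\le d/4$, and is at most $8^m\le q^{|F|}$ otherwise. So
$$\|\Pi(A_g1_{F_i}1_F)\|_2\le q^{l+2|F|}\le q^lK^{|F|}.$$
Flatness now gives $\|Y_g\|_2\le2q^l$.

The rank of a real square matrix is at least the square of its trace divided by the sum of the squares of its entries. Thus
$$\operatorname{rank}Y\ge\frac{|\Gamma|^m}{16\cdot4^m\,q^{8l}} .$$
Comparing with (6),
$$R+1\ge\frac{q^{d/2-8l}}{16\cdot3^{d/2}\cdot8^m}\ge q^{0.4d}.$$
This proves Lemma 9, and with it Theorems 4 and 2. □
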